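# Depth Limits of Permutation-Invariant Partitioning: How Many Layers Do Structural Interactions Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Partitioning Neural Networks (GPNNs) split a graph into permutation-invariant parts and then pass messages on vertices and vertex pairs. Their expressivity has been analysed only at unlimited depth. We determine how much depth a partition can save on $n$-vertex graphs. For $(\log n)^8\le k\le\sqrt n$, the best $k$-part scheme lets a radius-one GPNN match 1-WL in $\Theta(\log n/\log k)$ layers, whereas the five schemes proposed for GPNNs need $\Omega(n)$. Interactions admit no such saving. Under every scheme with at most $2^{\varepsilon n}$ parts, where $\varepsilon>0$ is an absolute constant, the variant that updates all edges needs $\Theta(n^2)$ layers to separate some graphs that 3-WL separates in $O(1)$ rounds. The variant that updates all pairs can need $\Theta(n^2)$ layers even at maximum degree seven and any radius up to $\varepsilon n$. This last bound holds for pair embeddings under every scheme, and for separating graphs under the five proposed schemes. By comparison, 3-WL never needs more than $O(n)$ rounds.

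## 1. Introduction

Message-passing networks are at most as expressive as colour refinement, or 1-WL (Xu et al., 2019; Morris et al., 2019). The stronger 3-WL test spends cubic time on each round, so many architectures seek a cheaper position between the two.

The GPNNs of Hevapathige and Wang (2023) first colour a graph by a permutation-invariant partition. They then update embeddings of edges between parts (GPNN$^\star$), of all edges (GPNN$^\diamond$), or of all pairs (GPNN$^\dagger$). The authors compare these variants with 1-WL and 3-WL and argue that they approach 3-WL efficiently. However, expressivity is measured with arbitrarily many layers, while cost is measured for a single layer. They also leave open which partitioning schemes are optimal.

**Present work.** We connect expressivity and cost by asking how many layers are needed, and how far any choice of scheme can reduce that number. Our contributions are:

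- **Optimal partitioning.** For $(\log n)^8\le k\le\sqrt n$, the optimal depth for matching 1-WL with $k$ parts and radius one is $\Theta(\log n/\log k)$. Thus $O(\log\log n)$ invariant bits per vertex reduce the worst-case depth of colour refinement from linear to sublogarithmic.
- **Edge interactions.** GPNN$^\diamond$ has worst-case depth $\Theta(n^2)$ under every scheme with at most $2^{\varepsilon n}$ parts, however hard the scheme is to compute. The same holds for GPNN$^\star$ under the degree scheme.
- **All interactions.** GPNN$^\dagger$ has worst-case depth $\Theta(n^2)$ on bounded-degree graphs, at every radius up to $\varepsilon n$. For pair embeddings this holds under all schemes. For separating graphs it holds under the triangle scheme and all schemes determined by 1-WL.
- **Practical schemes.** The degree, core, core-degree, core-onion and triangle schemes all need $\Omega(n)$ layers to match 1-WL at radius one.

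## 2. Related Work

**Iteration numbers.** Colour refinement can need $n-1$ rounds (Kiefer and McKay, 2020). For 2-FWL, the pair-colouring form of 3-WL, Fürer (2001) proved a linear lower bound. Lichter et al. (2019) proved an $O(n\log n)$ upper bound, and Döring and Neuen (2026) showed that it stabilises within $5(n-1)$ rounds. Restrictions of 2-FWL similar to GPNNs include the local tests of Zhang et al. (2023) and the edge-based test of Barceló et al. (2025). We know of no earlier superlinear depth bound for such restrictions. Our lower bounds use the parity gadgets and game argument of Cai et al. (1992). Berkholz and Nordström (2016) also used parity equations to delay refinement.

**Labels and refinement.** Random features and extra colours increase expressivity (Dasoulas et al., 2020; Abboud et al., 2021), but an individual labelling is generally not invariant. The closest precedent for our upper bound is in automata theory. Bassino et al. (2009) showed that Moore's algorithm takes $O(\log n)$ rounds on average when the accepting states are random. We borrow their idea of extracting a forest of label equalities from a slow run. In an automaton, the equalities follow a fixed word. With neighbour counts they branch, and the branching is unbounded. We control it by combining a minimum-support choice with an anti-concentration inequality of Halász type (Halász, 1977; Ferber et al., 2022).

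## 3. Graph Partitioning Schemes and GPNNs

Graphs are finite and simple, and logarithms have base two. We write $N(v)$ for the neighbours of $v$, and $N_d(v)$ for the ball of radius $d$ around $v$, including $v$.

A partition is *equitable* if vertices in one class have equally many neighbours in each class. Starting from a constant colouring, 1-WL converges to the coarsest such partition, called the *stable partition*. Two graphs are 1-WL-equivalent exactly when they have equitable partitions with the same class sizes and neighbour counts (Ramana et al., 1994). Corresponding classes then receive equal colours.

**Definition 3.1 (Partitioning Scheme).** A *$k$-part scheme* $\lambda$ gives each $n$-vertex graph $G$ a labelling $\lambda_G:V(G)\to[k]$ such that $\lambda_H(f(v))=\lambda_G(v)$ for every isomorphism $f:G\to H$. It is *1-WL-determined* if $\lambda_G(v)$ depends only on the 1-WL class of $G$ and the 1-WL colours of $v$.

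As in the original definition, parts are indexed and may be empty, so $k$ may exceed $n$.

**Definition 3.2 (GPNN).** Fix a scheme $\lambda$ and a radius $d\ge1$. Put $\gamma^0_v=\lambda(v)$. Let $\alpha^0_{vu}$ record $\lambda(v)$, $\lambda(u)$, and whether $v,u$ are equal, adjacent or neither. A layer computes

$$
\begin{aligned}
\beta_v^{\ell+1}&=\big(\gamma_v^\ell,\ \{\!\{\gamma_u^\ell:u\in N(v)\}\!\}\big),\\
\alpha_{vu}^{\ell+1}&=\big(\alpha_{vu}^\ell,\ \{\!\{(\alpha_{vw}^\ell,\alpha_{uw}^\ell):w\in N_d(v)\}\!\}\big),\\
\gamma_v^{\ell+1}&=\{\!\{(\beta_u^{\ell+1},\alpha_{vu}^{\ell+1}):u\in N_d(v)\}\!\}.
\end{aligned}
$$

The second rule applies only to *updated* pairs. These are the edges between different parts for $\lambda$-GPNN$^\star$, all edges for $\lambda$-GPNN$^\diamond$, and all pairs of distinct vertices for $\lambda$-GPNN$^\dagger$. Other pairs keep their initial colour. Two graphs are *separated* at layer $\ell$ if their multisets of values $\gamma^\ell_v$ differ.

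These are Equations (1)–(3) of Hevapathige and Wang with injective aggregation, and with the treatment of diagonal and non-updated pairs made explicit. Their grouping of neighbours by part is implicit here, since $\alpha_{vu}$ records $\lambda(u)$.

## 4. Depth Analysis

We consider two questions. (1) How quickly can a partition bring a network to the power of 1-WL? (2) How long do the interactions take to deliver their additional power? Proofs are in the Appendix. Throughout, $n$ is sufficiently large and $\varepsilon>0$ is a small absolute constant.

A network *matches 1-WL* at layer $L$ if it separates, at that layer, all pairs of $n$-vertex graphs that 1-WL separates.

**Theorem 4.1.** *Consider any of the three variants with $d=1$, and let $2\le k\le\sqrt n$.*

*(a) If $k\ge(\log n)^8$, some 1-WL-determined $k$-part scheme matches 1-WL in $O(\log n/\log k)$ layers. These layers also distinguish any two vertices of a graph that 1-WL distinguishes. On graphs of maximum degree at most $\Delta$, the condition $k\ge16\Delta^3$ suffices instead.*

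*(b) Every $k$-part scheme needs $\Omega(\log n/\log k)$ layers to match 1-WL, even on trees of maximum degree three.*

For interactions, counting colour classes gives a quadratic ceiling.

**Proposition 4.2.** *If a GPNN ever distinguishes two $n$-vertex graphs, or two vertex pairs in them, it does so within $2n^2+2n$ layers.*

For GPNN$^\diamond$, no scheme with subexponentially many parts improves the order of this bound.

**Theorem 4.3.** *For every $d\ge1$ and every scheme $\lambda$ with at most $2^{\varepsilon n}$ parts, there are $n$-vertex graphs $G,H$ such that:*

*(a) 3-WL separates them in $O(1)$ rounds;*

*(b) $\lambda$-GPNN$^\diamond$ separates them, and so does $\lambda$-GPNN$^\star$ when $\lambda$ is the degree scheme;*

*(c) neither variant separates them in fewer than $\varepsilon n^2$ layers.*

These graphs force information along a winding route, and updating non-edges would provide a shortcut. A second construction defeats that remedy. It makes information travel around two cycles in lockstep, which takes time proportional to the least common multiple of their lengths.

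**Theorem 4.4.** *There are $n$-vertex graphs $G_0,G_1$ of maximum degree at most seven such that the following hold for $\lambda$-GPNN$^\dagger$ whenever $1\le d\le\varepsilon n$.*

*(a) For every scheme $\lambda$, two vertex pairs of $G_0$ receive different embeddings eventually, but not before layer $\varepsilon n^2$.*

*(b) If $\lambda$ is 1-WL-determined or is the triangle scheme, then $G_0$ and $G_1$ are separated eventually, but not before layer $\varepsilon n^2$.*

**Remark 4.5.** If $N_d(v)$ is replaced by the whole vertex set and every pair is updated, the rule for $\alpha$ becomes 2-FWL, which stabilises in $O(n)$ rounds. Theorem 4.4 shows that this linear bound fails even when the radius is a constant fraction of $n$.

## 5. Complexity Analysis

Table 1 combines our bounds with the number of messages per layer.

| Model | Graphs | Messages per layer | Layers | Total |
|---|---|---|---|---|
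| 3-WL (as 2-FWL) | all | $O(n^3)$ | $O(n)$ | $O(n^4)$ |
| GPNN$^\star$, GPNN$^\diamond$ | Theorem 4.3 | $\Theta(n^3)$ | $\Theta(n^2)$ | $\Theta(n^5)$ |
| GPNN$^\dagger$ | Theorem 4.4 | $\Theta(n^2)$ | $\Theta(n^2)$ | $\Theta(n^4)$ |

*Table 1. Cost of separating two graphs, with the degree scheme and $d=1$.*

On bounded-degree graphs, GPNN$^\dagger$ saves a factor of $n$ per layer and can lose all of it in depth. On dense graphs, the two weaker variants can cost a factor of $n$ more than the worst case of 3-WL. These figures concern layer-by-layer evaluation. They do not bound other algorithms for deciding the same equivalences.

## 6. Practical Choices of Partitioning Schemes

Hevapathige and Wang propose partitions by degree, by core number, by two refinements of the core number, and by triangle count. The first four repeatedly select vertices by their degree in an already selected set. By induction, each such set is a union of stable classes determined by the neighbour counts. Hence these four schemes are 1-WL-determined, and Theorem 4.4(b) covers all five. All five are also far from the optimum in Theorem 4.1.

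**Proposition 6.1.** *With $d=1$ and any of these five schemes, every GPNN variant needs $\Omega(n)$ layers to match 1-WL.*

The scheme for Theorem 4.1(a) is as follows. Round $k$ down to a power of two and set
$$L=\lceil4\log(2n^2)/\log k\rceil.$$
Draw a table of $n^2$ independent uniform strings in $[k]^n$, once for all $n$-vertex graphs. Given $G$:

1. Compute the stable classes and order them lexicographically by their 1-WL colours.
2. For each string in turn, label the $i$-th class by its $i$-th symbol.
3. Keep the first labelling from which $L$ refinement rounds recover the stable partition. If there is none, use the first string.

For every table, this scheme is exactly invariant, 1-WL-determined and computable in polynomial time. With probability at least $1-2^{-n^2/2}$, the table succeeds on all graphs covered by Theorem 4.1(a). The long refinement is thus run in preprocessing, and the network can be shallow.

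## 7. Conclusion, Limitations and Future Work

Invariant partitions with polylogarithmically many parts can make vertex refinement sublogarithmically shallow. They cannot reduce the worst-case quadratic depth of GPNN$^\diamond$, or of the pair embeddings of GPNN$^\dagger$.

Our results concern the injective model and worst-case graphs. We do not know whether a constant number of parts gives logarithmic depth when degrees are unbounded. We also have not extended Theorem 4.4(b) to arbitrary schemes with polynomially many parts, or constructed the table of Section 6 deterministically in polynomial time.

## Appendix: Proofs

We use three consequences of Definition 3.2.

- The term $u=v$ shows that $\gamma_v^{\ell+1}$ determines $\beta_v^{\ell+1}$. So $\gamma^\ell$ determines its earlier values and the result of $\ell$ refinement rounds started from $\lambda$.
- The term $w=v$ shows that $\alpha_{vu}^{\ell+1}$ determines $\alpha_{uv}^\ell$ when $(v,u)$ is updated.
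- If all edges are updated, it follows by induction that $\alpha^{2j}_{vu}$ determines the round-$j$ 1-WL colour of $v$, for every updated pair $(v,u)$.

### A.1 Matching 1-WL

The first lemma is of Halász type. Its proof is the Hölder argument of Ferber et al. (2022).

**Lemma A.1.** *Let $Y\le\mathbb Q^I$ have dimension $j\ge1$, and suppose every nonzero vector of $Y$ has at least $s\ge1$ nonzero entries. A uniform $\xi\in\{0,1\}^I$ is orthogonal to $Y$ with probability at most $(j/s)^{j/2}$.*

*Proof.* Assume $s>j$, since otherwise the bound is trivial. Let $M$ be an integer matrix whose rows are a basis of $Y$. Deleting fewer than $s$ columns leaves rank $j$. We can therefore greedily choose $\lceil s/j\rceil$ invertible $j\times j$ submatrices on disjoint sets of columns. Keep the largest possible even number $r$ of them, $M_1,\dots,M_r$, so that $r+1\ge s/j$.

Let $\varphi_i(\omega)=\mathbb E\exp(2\pi\mathrm i\langle\omega,M_i\zeta\rangle)$ for uniform $\zeta\in\{0,1\}^j$. Fourier inversion and Hölder's inequality give
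$$\Pr[M\xi=0]\le\int_{[0,1]^j}\prod_{i=1}^r|\varphi_i|\le\prod_{i=1}^r\Big(\int_{[0,1]^j}|\varphi_i|^r\Big)^{1/r}.$$
Each integral on the right is the probability that two independent sums of $r/2$ copies of $M_i\zeta$ agree. Since $M_i$ is invertible, this equals $\big(2^{-r}\binom r{r/2}\big)^j\le(r+1)^{-j/2}$. ∎

**Lemma A.2.** *Let $G$ have $n$ vertices and maximum degree at most $\Delta$, and let $L\ge1$. Let $k$ be a power of two with $k\ge(2L)^8$ or $k\ge(2\Delta)^3$. Give the stable classes independent uniform labels in $[k]$. With probability at least $1-n^2k^{-L/4}$, $L$ refinement rounds from these labels recover the stable partition.*

*Proof.* Let $I$ be the set of stable classes. Let $B_a\in\mathbb Z^I$ list the numbers of neighbours that a vertex of class $a$ has in each class. For $a\ne b$, let $t(a,b)\ge1$ be the first round of *unlabelled* refinement that separates them.

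Labelled refinement never splits a stable class. Write $a\sim_j b$ if $a,b$ have the same colour after $j$ *labelled* rounds. If $a\sim_{j+1}b$, then $B_a-B_b$ sums to zero on every class of $\sim_j$.

*Trails.* Consider pairs $(a_i,b_i)$ of distinct classes, for $1\le i\le L$, whose times $t_i=t(a_i,b_i)$ strictly decrease. Put $z_i=B_{a_i}-B_{b_i}$. By a fixed rule, choose a vector $y_i$ of minimum support in the coset
$$z_i+\operatorname{span}_{\mathbb Q}(z_1,\dots,z_{i-1}),$$
and let $s_i$ be the size of that support. Call the sequence a *trail* if $a_{i+1},b_{i+1}\in\operatorname{supp}y_i$ for all $i<L$. Trails do not depend on the labels.

By the definition of $t_i$, some colour class $S_i\subseteq I$ of unlabelled round $t_i-1$ has nonzero $z_i$-sum. Each earlier $z_h$ sums to zero on $S_i$, because $t_h>t_i$. So $y_i$ has nonzero sum on $S_i$, and in particular $s_i\ge1$.

A trail *survives* if, for every $i$, the labels of $a_i,b_i$ agree and $z_i$ sums to zero on every label class.

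*Failure produces a surviving trail.* Suppose $a_1\ne b_1$ and $a_1\sim_Lb_1$. Assume $i<L$ and that we have chosen pairs with $a_h\sim_{L+1-h}b_h$ for $h\le i$. Then $z_1,\dots,z_i$, and hence $y_i$, sum to zero on every class of $\sim_{L-i}$.

Since $y_i$ has nonzero sum on $S_i$, one of these classes meets $\operatorname{supp}y_i$ both inside and outside $S_i$. Choose $a_{i+1},b_{i+1}$ accordingly. Then $a_{i+1}\sim_{L-i}b_{i+1}$ and $t_{i+1}<t_i$. Continuing gives a surviving trail.

*Probability that a fixed trail survives.* Its pairs form a forest on $I$. Indeed, on a cycle, the pair with the least time would be separated at a round where all the other pairs are not, contradicting transitivity. So the label equalities have probability $k^{-L}$.

Let $\rho>0$ be the probability that a uniform vector in $\{0,1\}^I$ is orthogonal to every $z_i$. Survival forces this for each of the $\log k$ independent bit vectors of the labels. The survival probability $P$ thus satisfies
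$$P\le\min\{k^{-L},\rho^{\log k}\}\le k^{-L/2}\rho^{(\log k)/2}.$$

Sort the support sizes as $s_{(1)}\ge\dots\ge s_{(L)}$, and take the $j$ vectors $y_i$ with the largest supports. A nontrivial combination of them whose last index is $i$ is a nonzero multiple of a vector in the $i$-th coset. It therefore has at least $s_i\ge s_{(j)}$ nonzero entries. Lemma A.1 gives $s_{(j)}\le j\rho^{-2/j}$. Since $\sum_{j\le L}1/j\le1+\log L$,
$$\prod_i s_i^2\le L^{2L}\rho^{-4(1+\log L)}.$$
If $k\ge(2L)^8$, then $(\log k)/2\ge4(1+\log L)$ and $L^2\le k^{1/4}$. Hence
$$P\le k^{-L/4}\prod_i s_i^{-2}.\tag{1}$$
If instead $k\ge(2\Delta)^3$, then (1) follows from $P\le k^{-L}$ and $s_i\le2\Delta$.

*Union bound.* There are at most $n^2$ first pairs. The first $i$ pairs determine $s_i$ and have at most $s_i^2$ extensions. So the sum of $\prod_i s_i^{-2}$ over all trails is at most $n^2$. Summing (1) proves the lemma. ∎

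**Proof of Theorem 4.1.** (a) Use the scheme of Section 6. For large $n$, the rounded value of $k$ satisfies the hypothesis of Lemma A.2, and $n^2k^{-L/4}\le1/2$. All $n^2$ strings fail on a given graph with probability at most $2^{-n^2}$. There are fewer than $2^{n^2/2}$ graphs, so the table succeeds on all of them with the stated probability.

Fix a successful table. Then $L$ layers distinguish all stable classes of each graph. If two graphs are not separated at layer $L+1$, their labelled colour histograms agree at round $L+1$. These histograms record the sizes and neighbour counts of the round-$L$ classes, which are equitable. So the graphs are 1-WL-equivalent.

(b) Consider the $n$-vertex trees obtained from a path by attaching at most one leaf to each internal vertex. They correspond, up to reversal, to compositions of $n-2$ into ones and twos. So there are $2^{\Omega(n)}$ of them, and 1-WL separates all non-isomorphic trees.

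By induction, $\gamma_v^L$ is determined by the labelled ball of radius $2L$ rooted at $v$. In these trees such a ball has at most $8L+2$ vertices, giving at most $(4k)^{8L+2}$ types. Matching 1-WL therefore requires
$$(n+1)^{(4k)^{8L+2}}\ge2^{\Omega(n)}.$$
Also $L\ge1$, because layer zero has at most $(n+1)^{\sqrt n}$ histograms. Together these give $L=\Omega(\log n/\log k)$. ∎

**Proof of Proposition 6.1.** Join two vertices by three internally disjoint paths, of lengths $m,m,m$ in one graph and $m-2,m,m+2$ in the other. Add at most two isolated vertices to reach $n$. On these graphs, each of the five schemes assigns labels that depend only on degree.

The largest finite distance to the set of degree-three vertices differs, so 1-WL separates the graphs. If $4L<m-2$, however, each ball of radius $2L$ contains at most one degree-three vertex, and the two graphs have the same multiset of labelled balls. ∎

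### A.2 Tools for interactions

**Proof of Proposition 4.2.** Partition the $2n$ vertices and $2n^2$ ordered pairs of the two graphs by their embeddings. Each layer refines this partition, and the new partition is a function of the old one. It therefore stabilises within $2n^2+2n$ layers. ∎

The next lemma adapts the usual bijective game argument. Suppose $G$ and $H$ are divided into corresponding *cells*, and $\lambda$ takes a single value on each cell, the same in both graphs. Give each cell a nonempty set of *shifts*, which are bijections from its copy in $G$ to its copy in $H$. Below, $g,g',g''$ denote shifts of cells $c,c',c''$.

**Lemma A.3.** *Let $T\ge1$. For $0\le t\le T$, let $t$-compatibility be a reflexive, symmetric relation on shifts, with $(t+1)$-compatibility implying $t$-compatibility. Assume:*

*(C1) If $g,g'$ are $0$-compatible, then $\operatorname{dist}_G(v,u)=\operatorname{dist}_H(gv,g'u)$ for all $v\in c$ and $u\in c'$.*

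*(C2) Let $t<T$ and let $g,g'$ be $(t+1)$-compatible, where $c=c'$ or $c\times c'$ contains an updated pair. Then every cell $c''$ within distance $d$ of $c$ in either graph has a shift $t$-compatible with both.*

*Then $\alpha^t_{vu}=\alpha^t_{gv,g'u}$ whenever $t\le T$ and $g,g'$ are $t$-compatible. Moreover, $G,H$ are not separated before layer $T$.*

*Proof.* We use induction on $t$. Condition (C1) gives the case $t=0$, and also handles non-updated pairs, since $\alpha^0$ determines whether a pair is updated.

For an updated pair, choose a shift of each nearby cell by (C2). By (C1), these shifts combine into a bijection $N_d(v)\to N_d(gv)$. By induction, it preserves $(\alpha^t_{vw},\alpha^t_{uw})$. This proves the claim at $t+1$.

Next apply (C2) with $g'=g$ and $t=T-1$. We obtain a bijection $N_d(v)\to N_d(gv)$ that preserves adjacency to $v$ and every $\alpha^t_{vw}$ with $t<T$. If $\gamma^t$ is preserved by all shifts and $t+1<T$, these bijections show that $\beta^{t+1}$, and then $\gamma^{t+1}$, are preserved too. So the histograms agree before layer $T$. ∎

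When checking (C2), we may assume $c''\notin\{c,c'\}$, since otherwise we reuse $g$ or $g'$. All sums of bits below are modulo two.

### A.3 Proof of Theorem 4.3

**Construction.** Let $m$ be the largest odd integer with $20m+6\le n$. In the $m\times m$ grid, take all odd rows and connect consecutive ones through a single point, at alternating ends. This gives an induced path $e_0,\dots,e_T$ with $T\ge m^2/2$.

We build a base graph whose edges are either *blank* or carry a *sign* in $\{0,1\}$.

- Take paths $x_1\cdots x_m$ and $y_1\cdots y_m$ with all signs zero.
- For each grid point $e_t=(i,j)$, add the edge $x_iy_j$, also called $e_t$. Give $e_0$ sign zero and leave the others blank. Write $e_T=hp_0$.
- Add new nodes $p_1,\dots,p_m,q_0,\dots,q_m$, each joined to $h$ by a blank edge.
- For $0\le i,j\le m$, add $p_iq_j$ with sign $\theta_{ij}$, where $\theta_{ij}=0$ if $i=0$ or $j=0$.

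Replace each of the $4m+1$ nodes by a cell of two vertices carrying the bits $0$ and $1$. A blank edge becomes a complete bipartite graph. An edge of sign $\sigma$ joins the vertices whose bits sum to $\sigma$.

Put $M=8m+2$. Add an ordered list of $n-M-1\ge12m+3$ marker vertices. Join both vertices of the $i$-th cell to an initial segment of the list, chosen to make their degree $M+i$. Markers have degree at most $M$. Finally add a vertex adjacent to everything. Each added vertex is a singleton cell.

We obtain $2^{m^2}$ graphs $G_\theta$ on a common set of $n$ vertices. They have diameter two, and each two-vertex cell is identified by its degree, independently of $\theta$.

**Choosing the pair.** Flipping all bits is an automorphism, so $\lambda$ is constant on cells. There are at most $2^{\varepsilon n^2}<2^{m^2}$ labellings. Hence two graphs $G=G_\theta$ and $H=G_{\theta'}$, with $\theta\ne\theta'$, receive the same labelling. Fix $i,j\ge1$ with $\theta_{ij}\ne\theta'_{ij}$.

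**Part (a).** Some pair in $p_0\times p_i$ has common neighbours in both $q_0$ and $q_j$ exactly when $p_iq_j$ has sign zero. After computing degrees, 3-WL detects this in a constant number of rounds.

**Part (b).** In both stated cases, all edges between two-vertex cells are updated, and their embeddings eventually identify their cells. Call a blank or zero-sign base edge *read* if the embeddings of its edges eventually reveal the sum of their two bits, by the same rule in both graphs. Zero-sign edges are read.

Suppose $cc'c''$ is a base triangle in which $cc''$ and $c'c''$ are read. Adjacent vertices $v\in c$ and $u\in c'$ have equal bits exactly when they have a common neighbour in $c''$ whose bit equals both. So $\alpha_{vu}$ eventually reveals their sum.

This rule successively reads $e_1,\dots,e_T=hp_0$, then all edges from $h$ to the $q$-nodes, then all edges from $h$ to the $p$-nodes. Applied to the triangle $p_iq_jh$, it reveals the sign of $p_iq_j$. The values $\gamma_v$ for $v\in p_i$ then separate the graphs.

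**Part (c).** A shift of a two-vertex cell adds a bit, and a singleton has its unique shift. Let $K_t$ consist of the signed edges and $e_1,\dots,e_t$. Put $\eta(p_aq_b)=\theta_{ab}+\theta'_{ab}$, and $\eta=0$ on all other base edges.

Shifts of the same cell are compatible only when equal. For $cc'\in K_t$, $t$-compatibility means $g+g'=\eta(cc')$. There are no other constraints. Compatible shifts preserve equality and adjacency, which gives (C1) because the diameter is two.

In (C2), a conflict can arise only in a base triangle $cc'c''$ with $cc'',c'c''\in K_t$. Since the grid path is induced, base triangles are of two kinds:

1. two consecutive edges $e_s,e_{s+1}$ together with an edge of the $x$-path or $y$-path;
2. a triangle $hp_aq_b$.

For $t<T$, the second kind has only one edge in $K_t$. If the first kind has two edges in $K_t$, then all three lie in $K_{t+1}$ and have $\eta=0$. So $g=g'$, and we take $g''=g$. Lemma A.3 applies with $T\ge m^2/2\ge\varepsilon n^2$. ∎

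### A.4 Proof of Theorem 4.4

**Equations.** For large $m$, put $Q=3m(m+1)$ and $\mu=Q/2$. There are *data variables* $a_i$, indexed modulo $3m$, and $b_j$, indexed modulo $3(m+1)$. There are also seven *control variables* $s_0,s_1,s_2,y_0,z_0,y_1,z_1$. For $\theta\in\{0,1\}$, take these equations over $\mathbb F_2$:

| | Left | Right |
|---|---|---|
| Cycles | $a_i+a_{i+1}+s_{i\bmod3}=0$ | $b_j+b_{j+1}+s_{j\bmod3}=0$ |
| First seed | $a_0+y_0+z_0=0$ | $b_0+y_0+z_0=0$ |
| Second seed | $a_\mu+y_1+z_1=0$ | $b_\mu+y_1+z_1=\theta$ |

Distinct equations on one side share at most one variable. By the Chinese remainder theorem, $\tau\mapsto(a_\tau,b_\tau)$ is a bijection from $\mathbb Z_Q$ to the pairs $(a_i,b_j)$ with $i\equiv j\pmod3$.

**Graphs.** Make a node for each equation and join it to three private *copy nodes*, one for each of its variables. Join all copies of each variable into a path. For a control variable, this path lists its left copies, then $m$ new middle copies, then its right copies. Give left nodes level $0$, the middle copies levels $1,\dots,m$, and right nodes level $m+1$.

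Replace each copy node by a cell containing the two values of its variable. Replace each equation node by a cell containing its four satisfying assignments. Join vertices of adjacent nodes when they agree on the shared variable. We say that this variable *governs* the edge.

List the nodes by increasing level. Add a path $r_1,r_2,\dots$, and join $r_i$ to the whole $i$-th cell. Attach one leaf to each $r_i$ and a second leaf to $r_1$. The graph has $\Theta(m)$ vertices. Choose the largest $m$ that fits within $n$ vertices, and pad with isolated vertices. Each added vertex is a singleton cell. Call the result $G_\theta$.

These graphs are triangle-free and have maximum degree at most seven. Using the leaves and the path, 1-WL identifies the cell of every node. If $r_i$ and its leaves inherit the level of the $i$-th node, each edge changes the level by at most one. So left and right cells are more than $m$ apart. We choose $\varepsilon$ so that $d\le m$.

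**Invariant labels.** Choose any bits $f_0,f_1,f_2$. Set
$$a_i=f_{i\bmod3},\qquad b_j=f_{j\bmod3},\qquad s_r=f_r+f_{(r+1)\bmod3},$$
and choose $y_0+z_0=y_1+z_1=f_0$. Since $3\mid\mu$, this solves the system with $\theta=0$. Adding such a solution is an automorphism of either graph, and these automorphisms are transitive on each cell. Thus every scheme is constant on cells.

The cells form equitable partitions of $G_0$ and $G_1$ with equal parameters. So a 1-WL-determined scheme labels corresponding cells equally. The triangle scheme does too, since there are no triangles.

**Compatibility.** We compare $G_0$ with $G_\theta$. A shift of a node adds an assignment from that node's cell in $G_\theta$. Any values for at most two of the node's variables extend to a shift.

Let $T=\lfloor Q/5\rfloor$, so that $2T+1<\mu$. At time $t\le T$, *link* $a_\tau$ and $b_\tau$

- with sign $0$ if $\tau$ is within cyclic distance $t$ of $0$ in $\mathbb Z_Q$;
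- with sign $\theta$ if $\tau$ is within cyclic distance $t$ of $\mu$.

These two arcs are disjoint and non-adjacent. Two shifts are $t$-compatible if they agree on common variables and their values on each linked pair sum to its sign. No node contains both an $a$-variable and a $b$-variable, so this relation is reflexive.

**Checking (C1).** Take a walk from $v$ to $u$ in $G_0$. Group its governed edges into maximal consecutive runs with the same governing variable. Assign a bit to each run. A run starting the walk gets the value prescribed by $g$, and a run ending it gets the value prescribed by $g'$. If one run does both, these values agree by compatibility.

Each internal position of the walk now has at most two variables prescribed, so we can extend them to a shift for that position. Adding these shifts gives a walk of the same length from $gv$ to $g'u$ in $G_\theta$. The argument also works in reverse, so distances are preserved.

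**Checking (C2).** The shifts $g,g'$ prescribe values for some variables of $c''$. Since $c''$ is within distance $d$ of $c$, these cells are not on opposite sides. So $g$ prescribes only variables shared with $c$, and there is at most one.

Linked variables have equal indices modulo three, whereas two data variables in one node do not. Hence the prescriptions from $g'$ come from a partial matching between the variables of $c'$ and those of $c''$. If both shifts prescribe a variable, it belongs to $c$, and compatibility of $g,g'$ makes the two values equal.

The prescriptions therefore extend to a shift, except possibly when $c''$ is an equation with all three variables prescribed. In that case $g'$ prescribes at least two, so $c'$ is an equation on the opposite side. There are two cases.

1. *One of $c',c''$ is a seed equation.* A seed has only one data variable, so the equations share a control variable and are the two sides of the same seed. Their data variables are linked from time zero, with exactly the sign that makes the prescription satisfy $c''$.

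2. *Both are cycle equations.* If their indices differed modulo three, they would have different controls and at most one linked pair. So their variables are $(a_\tau,a_{\tau+1},s)$ and $(b_\tau,b_{\tau+1},s)$ for some $\tau$ and some control $s$. At least one of $\tau,\tau+1$ is linked at time $t$. Hence both are linked at time $t+1$, with the same sign $\sigma$. Each data variable of $c''$ is prescribed its partner's $g'$-value plus $\sigma$. For a value prescribed by $g$, this uses $(t+1)$-compatibility. The two copies of $\sigma$ cancel, so the equation of $c''$ holds.

Lemma A.3 now gives both lower bounds, since $T=\Theta(n^2)$. For (b), take $\theta=1$. For (a), take $\theta=0$, and let $c,c'$ be copies of $a_{T+1}$ and $b_{T+1}$. These variables are not linked at time $T$. So all four pairs in $c\times c'$ have the same embedding at layer $T$.

**Eventual separation.** We consider only pairs of variables $(x,x')$ that are equal or are data variables on opposite sides. Call such a pair *read at* nodes $c\ni x$ and $c'\ni x'$ if $\alpha_{vu}$ eventually reveals $v(x)+u(x')$ for all $v\in c$ and $u\in c'$, by the same rule in both graphs. When $v=u$, this sum is zero. Embeddings of distinct vertices eventually identify their nodes.

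Suppose the pair is read at $c,c'$, and $c''$ is adjacent to $c$ through $x$. Each $v\in c''$ has a neighbour $w\in c$, and $w(x)=v(x)$. Since the update of $\alpha_{vu}$ sees $\alpha_{uw}$, the pair is read at $c'',c'$. The second node can be moved in the same way. The nodes containing a variable are connected through it, so a pair that is read somewhere is read everywhere.

Adjacency reads every pair $(x,x)$. Adding the two equations of the first seed then reads $(a_0,b_0)$. Adding corresponding cycle equations reads $(a_\tau,b_\tau)$ successively for all $\tau$. In particular, the four pairs above eventually split, which proves (a).

Finally, take $v,u$ in the left and right cells of the second seed. The three sums read there add up to $\theta$. So $\alpha_{vu}$ eventually takes a value in $G_0$ that does not occur in $G_1$. If $v'\ne u$ is a neighbour of $v$, a later value of $\alpha_{v'u}$ contains this value and has the same property. Move in this way along a shortest path to a neighbour of $u$. The vertex embedding of that neighbour eventually takes a value that does not occur in $G_1$. This proves (b). ∎
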